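\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}
\title{The Price of Causality in Flexibility Trading Between Chance-Constrained Electricity Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Operators that exchange flexibility over tie-lines must act before they know how net-demand will evolve, and each answers to a reliability standard of its own. We determine how much they lose, in the worst case, against a clairvoyant operator of the whole interconnection. Our model has a fixed lossless DC network, ideal storage, symmetric limits on energy, power and ramping, and a commonly known distribution on finitely many scenarios. The standard $t_a$ of area $a$ bounds its risk, the expected fraction of periods in which one of its limits is exceeded. We give a mechanism that turns any clairvoyant plan meeting these non-convex constraints into a causal dispatch. Margins and risk bounds grow by a factor $O(1+\log(1/\min_a t_a))$, whatever the network, the horizon and the distribution. In the worst case the logarithm is necessary for both margins and risks, and the strictest standard cannot be replaced by each area's own. When the standards are stated through root-mean-square deviations, the worst-case factor is exactly $\sqrt{4+2\sqrt2}$, and exactly $\sqrt2$ without energy limits.
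\end{abstract}

\begin{IEEEkeywords}
Market coupling, flexibility trading, chance constraints, price of causality, ramping, storage.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{eighboring} electricity markets can lend each other flexibility. An area with fast generators or spare storage lets its neighbors adjust the tie-line flows when their net-demand departs from the day-ahead (DA) forecast. Khazaei, Eksin, Khatami and Garcia \cite{source} designed a market for this service in which every operator keeps its own reliability standard, written as a chance constraint. They compared its outcome with that of an omniscient operator. Their model has one period, and its adjustments are fixed before net-demand is observed.

The flexibility that an area can supply depends on what it did earlier. A slow unit has to start moving in time, and a battery has to be charged before it is needed. Over several periods, an omniscient operator therefore has an advantage that no exchange of data can remove: it can prepare for events that have not been announced. Real markets have to be \emph{causal}.

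In this paper we ask how much margin, and how much reliability, the coupled markets must give up for this reason. One might expect the loss to grow with the number of areas or with the horizon. We show that it is controlled by the reliability standards alone.

\subsection{Literature Review}

The term \emph{price of causality} is taken from Li, Shetty, Poolla and Varaiya \cite{li}, the closest earlier work. They compare the cost of covering every signal in an uncertainty set with and without foresight. They compute upper bounds from restricted classes of policies, and exact values in special cases. Causal affine policies are used for reserve trading in \cite{warrington}, for unit commitment in \cite{lorca}, and for pricing look-ahead dispatch in \cite{looney}. These formulations are robust, so their constraints hold in every scenario considered.

Chance constraints allow rare violations of any size, and the schedules that satisfy them do not form a convex set. In power flow problems they are commonly reduced to bounds on standard deviations \cite{bienstock}. We treat both the constraints themselves and their second-moment version. For neither are we aware of a published comparison of causal and clairvoyant dispatch that is uniform over networks, horizons and distributions.

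Comparisons with a clairvoyant are also studied in online optimization. For strongly convex costs with quadratic switching costs, the optimal ratio diverges as the convexity parameter tends to zero \cite{goel}; see \cite{bhuyan} for quadratic costs with stochastic inputs. For a given linear-quadratic system, the optimal ratio is an eigenvalue that depends on the system \cite{sabag}. Our second-moment result implies a ratio of $2$ in expectation for any time-invariant quadratic costs on individual powers and ramps.

Several of our tools are borrowed. Drawing a scenario from the posterior goes back to Thompson \cite{thompson}. Splicing trajectories by weighted reflections is due to Hestenes \cite{hestenes}, and best extension constants for scalar Sobolev norms were studied by Kalyabin \cite{kalyabin}. Spreading forecast revisions over later periods is used in production planning \cite{graves}. Our lower bounds count changes scale by scale, as is done for dynamic data structures \cite{bentley,patrascu}.

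\subsection{Scope and Contributions}

We assume a fixed linear network, ideal storage, symmetric limits and public information about finitely many scenarios (Assumption \ref{as}). Reliability is averaged over the horizon.

Theorem \ref{th:main} gives a mechanism that delivers any clairvoyant plan causally. It multiplies margins and risk bounds by $O(1+\log(1/t_{\min}))$, where $t_{\min}$ is the strictest standard. Each operator uses only its own part of the plan and one public random draw per period.

Theorem \ref{th:lower} shows that no mechanism, centralized or not, improves the worst-case order of either factor. It also shows that standards cannot always be kept separate. On some networks, keeping the strict areas near their standard forces a risk of at least $1/8$ on a laxer area.

Theorem \ref{th:moment} finds the exact worst-case factor for second-moment standards. If the costs of margins are convex, nondecreasing and coercive, a price-taking equilibrium exists and costs no more than the clairvoyant margins enlarged by that factor.

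We do not address the non-convex problem of computing an optimal chance-constrained plan, nor strategic misreporting. The absolute constant in Theorem \ref{th:main} is large, and we report no simulations.

\section{A Mechanism for Delivering Flexibility Under Chance Constraints}

\subsection{Multi-period Chance-constrained Clearing}

Let $\mc A$ be the set of areas and $\tau=1,\dots,T$ the periods. All sequences vanish for $\tau\le0$. We write
\[
(Dw)_\tau=w_\tau-w_{\tau-1},\qquad (Sw)_\tau=\textstyle\sum_{u\le\tau}w_u .
\]
A scenario $\omega$ is drawn from a set $\Omega$. The filtration $(\mc F_\tau)$ describes what is known in each period, including the net-demand deviation $d_\tau$ and any forecasts.

The vector $x_\tau$ collects the deviations from the DA schedule of generator outputs, storage outputs, angles and flows. It may also contain the imbalance that each area leaves uncovered. Nodal balance and the DC flow equations read
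\begin{equation}\label{eq:net}
\mathbf A x_\tau=d_\tau,\qquad \tau=1,\dots,T .
\end{equation}

\begin{definition}
A \emph{plan} $x^*$ assigns a solution of \eqref{eq:net} to each scenario. A \emph{causal schedule} is a solution in which $x_\tau$ depends only on $\mc F_\tau$ and on random seeds independent of $\omega$.
\end{definition}

Area $a$ owns a finite set $\mc J_a$ of \emph{limits}. Limit $j$ monitors one component $z_j$ of $D^oSx$, where $o=0$ gives an energy limit, $o=1$ a power limit and $o=2$ a ramp limit. Given margins $r_j\ge0$, the \emph{risk} of area $a$ is
\begin{equation}\label{eq:risk}
R_a(x,r)=\frac1T\sum_{\tau=1}^T\Pr\big(|z_{j,\tau}|>r_j\text{ for some }j\in\mc J_a\big).
\end{equation}
The area requires $R_a(x,r)\le t_a$, where $t_a\in[0,1]$. For example, a zero margin on uncovered imbalance says that the area is balanced in all but a fraction $t_a$ of the periods, in expectation. We put $t_{\min}=\min_a t_a$.

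\begin{assumption}\label{as}
Throughout the paper:
\begin{enumerate}
\item The matrix $\mathbf A$ does not depend on the period or the scenario, and the only other constraints are the two-sided limits above.
\item The set $\Omega$ is finite. Its distribution and the information $\mc F_\tau$ are common to all operators.
\end{enumerate}
\end{assumption}

No independence, stationarity or tail condition is imposed on net-demand.

\subsection{Decentralized Replay Mechanism}

Suppose that the operators have agreed on a plan $x^*$. The plan may be arbitrarily large on the events that its chance constraints excuse. An average over many scenarios, or over a long time window, can therefore spread one excused violation to every period. Our mechanism builds each dispatch from a few individual entries of the plan.

In period $s$, a scenario $\omega_s$ is drawn publicly from $\Pr(\cdot\,|\,\mc F_s)$. Put $y^{(s)}=Sx^*(\omega_s)$ and $y^{(0)}=0$. Then $\omega_s$ has the same law as $\omega$, and
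\begin{equation}\label{eq:valid}
\mathbf A y^{(s)}_u=(Sd)_u\quad\text{for all }u\le s,
\end{equation}
where $d$ is the realized net-demand. So the past of a drawn scenario is consistent with the realized past.

The mechanism replays this past with lags proportional to $h=1,2,4,\dots$. Let $I=\{1,2,3,4,6\}$, and define $c_i$ by
\begin{equation}\label{eq:c}
\sum_{i\in I}c_iq^i=(1-q^2)^3-(1-q)^3 .
\end{equation}
Thus $(c_1,c_2,c_3,c_4,c_6)=(3,-6,1,3,-1)$. Let $\beta_{i5}=(8-i)/2$ and $\beta_{i7}=(i-6)/2$. For a multiple $n$ of $h$ and $0\le b\le h$, define the \emph{splice}
\[
W_{h,n}(w;b)=\sum_{i\in I}\sum_{l\in\{5,7\}}c_i\beta_{il}\,w_{n-ih+(i-l)b}.
\]
The \emph{replay} $B_{h,n}w$ is the sequence given, for $0\le b\le h$, by
\begin{equation}\label{eq:atom}
\begin{aligned}
(B_{h,n}w)_{n+b}&=\sum_{i\in I}c_iw_{n+b-ih}-W_{h,n}(w;b),\\
(B_{h,n}w)_{n+h+b}&=W_{h,n+h}(w;b),
\end{aligned}
\end{equation}
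and equal to zero for $\tau\le n$ and $\tau\ge n+2h$. Appendix \ref{app:sparse} checks that these formulas agree where they overlap. The splices let a replay begin and end without a jump in energy or power.

Let $H$ be the least power of two with $H\ge\min\{T,1/t_{\min}\}$, and let $n_\tau$ be the largest multiple of $H$ strictly below $\tau$. The cumulative dispatch is
\begin{align}
Y_\tau={}&(D^3y^{(\tau)})_\tau+\sum_{h}\ \sum_{0<n<\tau,\ h\mid n}(B_{h,n}y^{(n)})_\tau\nonumber\\
&+3y^{(n_\tau)}_{\tau-H}-3y^{(n_\tau)}_{\tau-2H}+y^{(n_\tau)}_{\tau-3H},\label{eq:rule}
\end{align}
where $h$ runs over $1,2,4,\dots,H/2$.

\begin{algorithm}
\caption{Replay Mechanism}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Each area holds its own components of $x^*$, including the flows on its tie-lines.
\FOR{$\tau=1,\dots,T$}
\STATE A scenario $\omega_\tau$ is drawn from $\Pr(\cdot\,|\,\mc F_\tau)$ and announced.
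\STATE Each area evaluates \eqref{eq:rule} on its own components.
\STATE Each area dispatches $x_\tau=Y_\tau-Y_{\tau-1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Reliability}

The analysis has two steps:
\begin{itemize}
\item We express every delivered energy, power and ramp through a few planned quantities of the same kind (Lemma \ref{le:sparse}).
\item We bound the probability that one of those quantities exceeds its margin (Theorem \ref{th:main}).
\end{itemize}
Call $\tau$ a \emph{restart period} if $\tau-1$ or $\tau-2$ is a positive multiple of $H$. Let $L=1+\log_2H$.

\begin{lemma}\label{le:sparse}
Algorithm \ref{alg} produces a causal schedule. Moreover, there are an absolute constant $C_0$ and non-random sets $\Pi(\tau)$ of pairs $(s,u)$, with $1\le u\le s\le\tau$, such that:
\begin{enumerate}
\item $|\Pi(\tau)|\le C_0L$ for every $\tau$.
\item For every $u$, at most $C_0L$ pairs $(\tau,s)$ have $(s,u)\in\Pi(\tau)$.
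\item If $\tau$ is not a restart period and $o\in\{0,1,2\}$, then $(D^oY)_\tau$ is a linear combination of the vectors $(D^oy^{(s)})_u$, $(s,u)\in\Pi(\tau)$, with scalar coefficients bounded by $C_0$ in absolute value.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:sparse}.
\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Under Assumption \ref{as}, let $x^*$ be any plan with $R_a(x^*,r)\le t_a$ for all $a$, and put
\[
K=C\big(1+\log_2\min\{T,1/t_{\min}\}\big).
\]
Then the causal schedule $x$ of Algorithm \ref{alg} satisfies
\[
R_a(x,Kr)\le Kt_a\qquad\text{for all }a\in\mc A .
\]
\end{theorem}
\begin{proof}
Let $p_a(u)$ be the probability that the plan exceeds a margin of area $a$ in period $u$, so that $\sum_up_a(u)\le Tt_a$. Let $\tau$ be a period that is not a restart period. Suppose that for every $(s,u)\in\Pi(\tau)$, the plan for $\omega_s$ respects the margins of $a$ in period $u$. By parts 1 and 3 of Lemma \ref{le:sparse}, the schedule $x$ then respects the margins $C_0^2Lr$ of $a$ in period $\tau$.

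Since $\omega_s$ has the law of $\omega$, the supposition fails with probability at most $\sum_{(s,u)\in\Pi(\tau)}p_a(u)$. By part 2, these bounds sum over $\tau$ to at most $C_0LTt_a$.

There are no restart periods if $H\ge T$. Otherwise $H\ge1/t_{\min}$, and there are at most $2T/H\le2Tt_a$ of them. Hence $R_a(x,C_0^2Lr)\le(C_0L+2)t_a$. Finally, $L\le2+\log_2\min\{T,1/t_{\min}\}$.
\end{proof}

\begin{remark}
The two operators of a tie-line apply the same formula to the same planned flows. They therefore agree on its flow in every period without further negotiation. Equation \eqref{eq:net} holds surely, including in the periods in which a margin is exceeded.
\end{remark}

\section{A Clairvoyant Benchmark for Efficiency and Reliability}

\subsection{Clairvoyant Benchmark}

Let $C_a(r_a)$ be the cost to area $a$ of its margins $r_a=(r_j)_{j\in\mc J_a}$. For standards $\mathbf t=(t_a)$, the benchmark is
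\[
V^*(\mathbf t)=\inf\Big\{\sum_aC_a(r_a):\ R_a(x^*,r)\le t_a\text{ for all }a\Big\},
\]
where the infimum is over margins and plans. Let $V(\mathbf t)$ be the same infimum over causal schedules. When the costs are linear, Theorem \ref{th:main} gives
\[
V(K\mathbf t)\le K\,V^*(\mathbf t).
\]
The factor $K$ is paid twice, once in margins and once in reliability, and every area pays according to the strictest standard. We show next that all three features are unavoidable.

\subsection{Limits on Every Causal Mechanism}

A scalar in place of $r$ denotes a common margin for all limits.

\begin{theorem}\label{th:lower}
Each statement below holds on a suitable DC network whose only limits are power and ramp limits on tie-lines. In (a) and (b), $N=4^J$ with $J\ge1$, and $T$ is any multiple of $N$.
\begin{enumerate}
\item[(a)] Let $0<t\le1/N$. There are a demand process and a plan with $R_a(x^*,0)\le t$ for all $a$, such that every causal schedule has $R_a(x,1/N)\ge Jt/8$ for some $a$.
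\item[(b)] There are a demand process and a plan with $R_a(x^*,1)=0$ for all $a$, such that a causal schedule can have $R_a(x,K)\le N^{-4}$ for all $a$ only if $K\ge J/32$.
\item[(c)] Let $t'\in(0,1)$. There is $c>0$ such that, for arbitrarily small $t$, some instance has a plan with $R_a(x^*,0)\le t$ in its strict areas and $R_a(x^*,0)\le t'$ in its lax areas, while every causal schedule has either $R_a(x,t)>t^{1-c}$ in a strict area or $R_a(x,t)\ge1/8$ in a lax area.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

In (a), the plan also respects the positive margins $1/(KN)$, for any $K$. So no margin factor that is uniform over instances reduces the risk factor below $J/8$, which is $\frac18\log_4(1/t)$ when $t=1/N$. In (b), take $t=N^{-8}$. A margin factor of order $\log(1/t)$ is then needed even if the risks may grow from $t$ to $\sqrt t$. Part (c) rules out a version of Theorem \ref{th:main} with $t_a$ in place of $t_{\min}$.

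\section{Exact Efficiency Under Second-moment Standards}

\subsection{The Sharp Factors}

Define the root-mean-square use of limit $j$ by
\[
\sigma_j(x)^2=\frac1T\sum_{\tau=1}^T\E z_{j,\tau}^2 .
\]
A \emph{second-moment standard} requires $r_j\ge k_j\sigma_j(x)$, where the owner of the limit chooses the safety factor $k_j>0$. By Chebyshev's inequality, it implies $R_a(x,r)\le\sum_{j\in\mc J_a}k_j^{-2}$. Large violations are no longer free, so averaging becomes available.

We need a way to continue the past of a sequence into its future. For $0\le n<T$, an \emph{extension} $E_n$ is a linear map on $\mathbb R^T$ that preserves the first $n$ entries and ignores the others. In particular $E_0=0$.

\begin{lemma}\label{le:ext}
For every $0\le n<T$ there is an extension such that
\begin{equation}\label{eq:ext}
\sum_{\tau=n+1}^T(D^oE_nw)_\tau^2\le\kappa^2\sum_{\tau=1}^n(D^ow)_\tau^2
\end{equation}
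for all $w$ and all $o\in\{0,1,2\}$, with $\kappa=1+\sqrt2$. If only $o\in\{0,1\}$ is required, $\kappa=1$ suffices.
\end{lemma}
\begin{proof}
See Appendix \ref{app:ext}.
\end{proof}

Let $y^*=Sx^*$. Put $m^s=\E[y^*\,|\,\mc F_s]$ for $s\ge1$, and $m^0=0$. The delivery rule is $x=DY$, where
\begin{equation}\label{eq:mirror}
Y=\sum_{s=1}^T(\mathrm{Id}-E_{s-1})(m^s-m^{s-1}),
\end{equation}
applied to each component separately. News in period $s$ revises the expected plan for all periods. The revision of the past cannot be carried out, so its continuation is subtracted from the future. If there are no energy limits, we use \eqref{eq:mirror} with $y^*=x^*$, $x=Y$ and $\kappa=1$.

\begin{theorem}\label{th:moment}
Let $\gamma=\sqrt{4+2\sqrt2}$, or $\gamma=\sqrt2$ if there are no energy limits.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as}, rule \eqref{eq:mirror} turns every plan $x^*$ into a causal schedule with $\sigma_j(x)\le\gamma\,\sigma_j(x^*)$ for all limits $j$ simultaneously.
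\item[(b)] In either case, no causal mechanism guarantees a smaller factor for all horizons, even with two areas and one tie-line.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:moment}.
\end{proof}

\subsection{Market Coupling Game}

This bound carries over to a market in causal contracts, in the spirit of \cite{source,warrington}. For each tie-line $e$ between $a$ and $a'$, operator $a$ keeps a copy $b_{a,e}$ of the two terminal angles. It faces adapted prices $\pi_{a,e}=-\pi_{a',e}$. It chooses its margins and an adapted schedule for its own area, subject to its own network equations and second-moment standards, so as to minimize
\[
C_a(r_a)+\E\sum_{\tau}\sum_e\pi_{a,e,\tau}^\top b_{a,e,\tau}.
\]

\begin{definition}
An \emph{equilibrium} consists of prices and optimal choices such that $b_{a,e}=b_{a',e}$ on every tie-line.
\end{definition}

\begin{corollary}
Let each $C_a$ be finite, convex, nondecreasing and coercive. Suppose that some plan meets the second-moment standards with margins $r^*$. Then an equilibrium exists, and every equilibrium has total cost at most $\sum_aC_a(\gamma r_a^*)$.
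\end{corollary}
\begin{proof}
Substitute $r_j=k_j\sigma_j(x)$. The total cost is then a finite convex function on the finite-dimensional affine space of adapted schedules. It depends only on the monitored quantities and is coercive in them, so it attains its minimum. By Theorem \ref{th:moment}, this minimum is at most $\sum_aC_a(\gamma r^*_a)$. The equations $b_{a,e}=b_{a',e}$ are affine, so they have Lagrange multipliers, and these are equilibrium prices. Conversely, payments cancel whenever the copies agree. Summing the operators' optimality inequalities therefore shows that every equilibrium minimizes the total cost.
\end{proof}

\section{Conclusion}

For fixed linear networks with symmetric limits and common information, the price of causality is bounded in terms of the reliability standards alone. Under time-averaged chance constraints, its worst case is logarithmic in the inverse of the strictest standard, for margins as well as for risks. Under second-moment standards it is $\sqrt2$ without energy limits and about $2.61$ with them, whatever safety factors the areas choose. One-sided limits, storage losses and network outages are not covered by these results.

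\appendices

\section{The Proof of Lemma \ref{le:sparse}}\label{app:sparse}

\subsection{Preliminaries}

Direct computation gives, for each $i$,
\begin{equation}\label{eq:start}
\sum_l\beta_{il}=1,\qquad\sum_l\beta_{il}(i-l)=1 .
\end{equation}
The polynomial \eqref{eq:c} is divisible by $(1-q)^3$. Hence $\sum_ic_if(i)=0$ for every polynomial $f$ of degree at most two. Since $\beta_{il}$ is affine in $i$, for each $l$ we get
\begin{equation}\label{eq:end}
\sum_ic_i\beta_{il}=0,\qquad\sum_ic_i\beta_{il}(i-l)=0 .
\end{equation}
Thus $W_{h,n}(w;0)=\sum_ic_iw_{n-ih}$ and $W_{h,n}(w;h)=0$. So the formulas for $B_{h,n}w$ agree at the three \emph{junctions} $n$, $n+h$ and $n+2h$.

\subsection{Causality and Network Equations}

The splice $W_{h,n}$ reads $w$ only on $[n-7h,n-h]$. Hence $B_{h,n}$ reads $w$ only on $[n-7h,n]$, and it vanishes if $n\le0$. Every entry $y^{(s)}_u$ in \eqref{eq:rule} therefore has $u\le s\le\tau$. In particular, $Y_\tau$ is known in period $\tau$.

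By \eqref{eq:valid}, $\mathbf AY$ is the right side of \eqref{eq:rule} with every $y^{(s)}$ replaced by $w=Sd$. The splices of consecutive replays then cancel. Writing $q$ for the delay by one period, we obtain
\[
\sum_{h\mid n}B_{h,n}w=\big[(1-q^{2h})^3-(1-q^h)^3\big]w .
\]
The first term of \eqref{eq:rule} becomes $(1-q)^3w$, and its last line becomes $[1-(1-q^H)^3]w$. The total telescopes to $w$. So $\mathbf AY=Sd$, which is \eqref{eq:net}.

\subsection{One Replay}

Fix $B=B_{h,n}$. On each of the closed intervals $[n,n+h]$ and $[n+h,n+2h]$, the sequence $Bw$ is a sum of at most $15$ \emph{strands} $\lambda w_{p(\tau)}$. The weight $\lambda$ is bounded by an absolute constant. The position $p(\tau)\in[n-7h,n]$ is affine in $\tau$, with integer slope $\alpha$ satisfying $1\le|\alpha|\le6$.

Let $U(\tau)$ be the set of $u\le n$ within distance $6$ of a position occupied by a strand at time $\tau-1$. This set has bounded size, and it is empty unless $n\le\tau-1\le n+2h$. Since no slope is zero, each $u$ lies in a bounded number of the sets $U(\tau)$.

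We claim that $(D^oBw)_\tau$ is a combination of the values $(D^ow)_u$, $u\in U(\tau)$, with bounded coefficients. A first difference of $w_{p(\tau)}$ is, up to sign, a sum of $|\alpha|$ first differences of $w$. A second difference is
\[
w_{p+\alpha}-2w_p+w_{p-\alpha}=\sum_{b,b'=1}^{|\alpha|}(D^2w)_{p-|\alpha|+b+b'} .
\]
This proves the claim unless $o=2$ and $\tau-1$ is a junction.

In that case write $(D^2Bw)_\tau=(DBw)_\tau-(DBw)_{\tau-1}$. Consider a strand that begins or ends at the junction, in position $p$. Its first difference next to the junction is $\lambda\alpha(Dw)_p$ plus a bounded combination of the $(D^2w)_u$, $u\in U(\tau)$. It remains to check that the terms $\lambda\alpha(Dw)_p$ cancel.
\begin{itemize}
\item At $n$, the strands beginning in position $n-ih$ have $\sum\lambda\alpha=c_i-c_i\sum_l\beta_{il}(i-l)=0$, by \eqref{eq:start}.
\item At $n+h$, the strands of $W_{h,n}$ ending in position $n-lh$ have $\sum\lambda\alpha=0$, by \eqref{eq:end}. The strand $c_iw_{\tau-ih}$ ends in position $n+h-ih$ with $\lambda\alpha=c_i$. The strands of $W_{h,n+h}$ beginning there have $\sum\lambda\alpha=c_i$, by \eqref{eq:start}.
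\item At $n+2h$, the ending strands cancel by \eqref{eq:end}.
\end{itemize}
This proves the claim.

\subsection{Counting}

For each replay in \eqref{eq:rule}, put into $\Pi(\tau)$ the pairs $(n,u)$ with $u\in U(\tau)$. For a fixed $h$, each $\tau$ involves at most $3$ replays. Each $u$ involves at most $14$, because $n-7h-6\le u\le n$. So each $h$ contributes a bounded amount to the counts in parts 1 and 2.

The first term of \eqref{eq:rule} in period $s$ equals $(D^{3-o}D^oy^{(s)})_s$. Its $o$-th difference at $\tau$ thus needs only the pairs with $\tau-2\le s\le\tau$ and $s-3\le u\le s$.

The last line of \eqref{eq:rule} vanishes for $\tau\le H$. If $\tau>H$ is not a restart period, then $n_{\tau-2}=n_{\tau-1}=n_\tau$. The $o$-th difference of that line then needs only the pairs $(n_\tau,\tau-iH)$, $i=1,2,3$.

Adding these pairs, and discarding all pairs with $u\le0$, completes the proof. \qed

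\section{The Proof of Theorem \ref{th:lower}}\label{app:lower}

\subsection{Preliminaries}

\begin{lemma}\label{le:net}
Let $\phi_j=\sum_i\alpha_{ji}\theta_i-e_{j,\tau}$ be finitely many affine forms, with constant $\alpha_{ji}$ and adapted $e_{j,\tau}$. There is a DC network with positive susceptances whose solutions in each period are parametrized by $\theta$, and in which line $j$ carries the flow $\phi_j$.
\end{lemma}
\begin{proof}
Take a reference bus with angle $0$ and, joined to it, a bus with angle $\theta_i$ for each $i$. Give each of these buses an unrestricted generator. For each $j$, add buses $j^+$ and $j^-$ without generators. Join bus $i$ with susceptance $3|\alpha_{ji}|$ to $j^+$ if $\alpha_{ji}>0$, and to $j^-$ if $\alpha_{ji}<0$. Join $j^+$ and $j^-$ to the reference bus so that the susceptances at each add up to the same number $b$. Finally, let line $j$ join $j^+$ to $j^-$ with susceptance $b$, and place the demand $3e_{j,\tau}$ at $j^+$.

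If $f$ is the flow on line $j$, the two balance equations are
\[
b\theta_{j^+}=3\sum_i\alpha_{ji}^+\theta_i-3e_{j,\tau}-f,\quad
b\theta_{j^-}=3\sum_i\alpha_{ji}^-\theta_i+f .
\]
Subtracting gives $f=3\phi_j-2f$, so $f=\phi_j$.
\end{proof}

We place $j^+$ in the area that owns the limit on line $j$, and all other buses in an area without limits. Every limited line is then a tie-line.

Divide the horizon into blocks of $N$ periods, and let $\tau=1,\dots,N$ denote time within a block. Each block has a fresh uniform vector $\xi\in\{\pm1\}^N$, whose entry $\xi_v$ is revealed at time $v$. Let $\Xi$ be the sum of the vectors of the earlier blocks.

Consider an $N\times N$ array $g_{u,v}(\tau)$, and call $u$ the \emph{position}. The off-diagonal entries are the free angles of Lemma \ref{le:net}. The diagonal is the given adapted process
\[
g_{v,v}(\tau)=\Xi_v+\xi_v\mathbf 1\{\tau\ge v\}.
\]
Every linear form in $g$ can thus be made the flow on a tie-line. In all three parts, the plan is
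\[
g^*_{u,v}(\tau)=\Xi_v+\xi_v\mathbf 1\{\tau\ge u\}.
\]
To the grid point $(u,\tau)$ we attach, for every $v$, the increments
\begin{align*}
\text{horizontal (if $u<N$):}&\quad g_{u+1,v}(\tau)-g_{u,v}(\tau),\\
\text{vertical:}&\quad g_{u,v}(\tau)-g_{u,v}(\tau-1).
\end{align*}
Under the plan these vanish unless $\tau=u$, when their absolute value is $1$.

For $u<v\le\tau$, the \emph{path} $(u,v,\tau)$ runs vertically from $(u,v-1)$ to $(u,\tau)$, and then horizontally to $(v,\tau)$. The increments of component $v$ along it add up to
\begin{equation}\label{eq:path}
\xi_v+\Xi_v-g_{u,v}(v-1).
\end{equation}
For a causal schedule, $\xi_v$ is independent of $(\Xi,g(v-1))$. Hence \eqref{eq:path} has absolute value at least $1$ with probability at least $1/2$.

In (a) and (b) we use the paths $(v-b,\,v,\,v+b)$, where
\[
h=4^k,\quad 0\le k<J,\quad h\le b<2h,
\]
and $v\in\{2h,6h,\dots,N-2h\}$. There are $JN/4$ of these paths, each with fewer than $N$ edges.

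They are vertex-disjoint. Along a path of scale $h$, time minus position stays in $[h-1,4h-2]$, and these ranges are disjoint for different scales. At one scale, different centers $v$ occupy disjoint time intervals $[v-1,v+2h-1]$. Paths with the same center are nested.

\subsection{Proof: (a) Risk}

Area $u$ owns, for every $v$, a power limit on a line carrying $g_{u+1,v}-g_{u,v}$ (if $u<N$) and a ramp limit on a line carrying $g_{u,v}$. With zero margins, the plan has risk $1/N$ in each such area.

Take a causal schedule. With probability at least $1/2$, a given path contains an increment of absolute value above $1/N$. This increment is attached to a vertex $(u,\tau)$ of the path, and it is a violation for area $u$ at time $\tau$. By disjointness, the expected number of violating pairs $(u,\tau)$ in a block is at least $JN/8$. So the average of the $N$ risks is at least $J/(8N)$.

For $t<1/N$, use this instance with probability $tN$ and zero demand otherwise, and announce the choice at the start. Both bounds are multiplied by $tN$.

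\subsection{Proof: (b) Margins}

Fix a time $\rho$ and a scale $k$. Let $P_{\rho,k}$ be the sum of the forms $g_{u+1,v}-g_{u,v}$ over the horizontal edges of scale $k$ attached to time $\rho$. Let $Q_{\rho,k}$ be the sum of the forms $g_{u,v}$ over the vertical edges of scale $k$ attached to time $\rho$. Here $v$ is the center of the path that contains the edge.

For each $\rho$ and each $\epsilon\in\{\pm1\}^J$, put a power limit on a line carrying $\sum_k\epsilon_kP_{\rho,k}$ and a ramp limit on a line carrying $\sum_k\epsilon_kQ_{\rho,k}$. These $2N^{3/2}$ limits may be assigned to areas in any way. Each position contributes at most one increment to each monitored quantity, so the plan always respects the margin $1$.

Suppose that a causal schedule has $R_a(x,K)\le N^{-4}$ for all $a$. In some block the expected number of violations is at most $2N^{3/2}\cdot N\cdot N^{-4}\le1/4$. So the event $G$ that this block has no violation has probability at least $3/4$.

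Let $X_{k,v}$ be the sum of \eqref{eq:path} over the $h=4^k$ paths with scale $k$ and center $v$. Each time $\rho$ meets at most one center per scale. On $G$, taking the worst $\epsilon$ for each line type and each $\rho$ gives
\[
\sum_{k,v}|X_{k,v}|\le\sum_{\rho,k}\big(|P_{\rho,k}(\rho)|+|(DQ_{\rho,k})(\rho)|\big)\le2NK .
\]
On the other hand, $X_{k,v}$ is $h\xi_v$ plus a term independent of $\xi_v$. So $|X_{k,v}|\ge h$ with probability at least $1/2$, and this occurs together with $G$ with probability at least $1/4$. Taking expectations on $G$ yields $2NK\ge JN/16$.

\subsection{Proof: (c) Different Standards}

Fix $J$ with $(1-t'/2)^{J/8}\le1/8$, and let $c=1/(2J)$. For a large integer $M$, put $T=N=8(M+2)^J$ and $t=1/N$. Then $N^c\le M/32$ and $\lfloor t'N\rfloor\ge t'N/2$.

Strict area $u$ owns the ramp limits of position $u$ from part (a). For each set of $\lfloor t'N\rfloor$ positions, a lax area owns copies of the power-limited lines of those positions. The plan has the stated risks. Take a causal schedule and margins $1/N$, and suppose that all strict risks are at most $t^{1-c}$. The expected number of points $(u,\tau)$ with a vertical violation is then at most $MN/32$.

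Fix a scale $h=(M+2)^k$ with $0\le k<J$. As centers take the multiples $v$ of $h$ with $Mh<v\le N-2h$. There are at least $7N/(8h)$ of them. Call $v$ \emph{missed} if \eqref{eq:path} has absolute value at least $1$ for at least half of the positions $u\in[v-Mh,v-1]$. For each $u$, one of the two values of $\xi_v$ achieves this bound. So $v$ is missed with probability at least $1/2$.

Call a missed center \emph{repaired} if, at some time $\tau\in[v+h,v+2h-1]$, none of the positions in $[v-Mh,v-1]$ has a horizontal violation. The paths $(u,v,\tau)$ have fewer than $N$ edges. So a repaired center forces at least $Mh/2$ vertical violations during $[v,v+2h-1]$. Each period lies in at most two such windows. The expected number of repaired centers is therefore at most $N/(8h)$, and the expected number of missed but unrepaired centers is at least $N/(4h)$.

Each such center gives $h$ periods with a horizontal violation at some position $u$ satisfying $h<\tau-u<(M+2)h$. These periods are disjoint for different centers. The ranges of $\tau-u$ are disjoint for different scales.

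At a uniformly random period, the number of scales with such a violation thus has mean at least $J/4$, and it never exceeds $J$. So with probability at least $1/7$, at least $J/8$ positions have a horizontal violation. A uniformly random lax area contains one of them with probability at least $1-(1-t'/2)^{J/8}\ge7/8$. The average risk of the lax areas is therefore at least $1/8$. \qed

\section{The Proof of Lemma \ref{le:ext}}\label{app:ext}

For $o\in\{0,1\}$, the mirror $(E_nw)_{n+b}=w_{n+1-b}$, $b\ge1$, gives $\kappa=1$. For three orders, we first continue vector sequences with fixed weights, and then remove the dependence on the weights.

\subsection{Fixed Weights}

Let $Q_0,Q_2\succ0$ and $Q_1\succeq0$. Write $|y|_Q^2=y^\top Qy$ and $\ell_\tau=\sum_{o}|(D^oy)_\tau|^2_{Q_o}$. We claim that every vector sequence $y_1,\dots,y_n$ has an infinite continuation with
\begin{equation}\label{eq:vec}
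\sum_{\tau>n}\ell_\tau\le(1+\sqrt2)^2\sum_{\tau\le n}\ell_\tau .
\end{equation}

Write $\bar w_\tau=(w_\tau+w_{\tau-1})/2$. Put $p=\bar y$, $v=Dy$ and $u=D^2y$, so that $Dp=\bar v$ and $Dv=u$. Let
\[
G_0=Q_0,\quad G_1=Q_1+\tfrac12Q_0,\quad G_2=Q_2+\tfrac14Q_1+\tfrac1{16}Q_0,
\]
and $\tilde\ell_\tau=|\bar p_\tau|^2_{G_0}+|\bar v_\tau|^2_{G_1}+|u_\tau|^2_{G_2}$. The parallelogram law gives
\begin{align*}
\tilde\ell_\tau={}&\tfrac14\big(|y_\tau|_{Q_0}^2+2|y_{\tau-1}|_{Q_0}^2+|y_{\tau-2}|_{Q_0}^2\big)\\
&+\tfrac12\big(|v_\tau|_{Q_1}^2+|v_{\tau-1}|_{Q_1}^2\big)+|u_\tau|_{Q_2}^2 .
\end{align*}
So $\tilde\ell$ is obtained from $\ell$ by postponing part of each cost. This lowers the sum over $\tau\le n$ and raises the sum over $\tau>n$. It therefore suffices to prove \eqref{eq:vec} for $\tilde\ell$. Changing coordinates, we assume $G_2=\mathrm{Id}$.

The continuous-time algebraic Riccati equation of a controllable system with positive definite weights has a positive definite solution \cite{anderson}. For the double integrator, this gives a positive definite form
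\[
X(p,v)=p^\top Up+2p^\top Vv+v^\top Wv
\]
with $VV^\top=G_0$, $U=VW$ and $W^2=G_1+V+V^\top$. Let $\langle\cdot,\cdot\rangle_X$ be its bilinear form. Expanding shows that, for all $p,v,u$,
\begin{multline}\label{eq:square}
2\langle(p,v),(v,u)\rangle_X+|p|_{G_0}^2+|v|_{G_1}^2+|u|^2\\
=|u+V^\top p+Wv|^2 .
\end{multline}
At $(\bar p_\tau,\bar v_\tau,u_\tau)$ this identity reads
\begin{multline}\label{eq:step}
X(p_\tau,v_\tau)-X(p_{\tau-1},v_{\tau-1})+\tilde\ell_\tau\\
=|u_\tau+V^\top\bar p_\tau+W\bar v_\tau|^2 .
\end{multline}

For each $\tau>n$, choose $y_\tau$ so that the right side vanishes. This square linear system is nonsingular: if $y_{\tau-1}=y_{\tau-2}=0$ and the right side vanishes, then $X(p_\tau,v_\tau)=0$, so $y_\tau=0$. Summing \eqref{eq:step} gives
\[
\sum_{\tau>n}\tilde\ell_\tau\le X(p_n,v_n).
\]
Next apply \eqref{eq:square} at $(\bar p_\tau,-\bar v_\tau,u_\tau)$. It gives $X(p_\tau,-v_\tau)-X(p_{\tau-1},-v_{\tau-1})\le\tilde\ell_\tau$. Since $p_0=v_0=0$,
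\[
X(p_n,-v_n)\le\sum_{\tau\le n}\tilde\ell_\tau .
\]

It remains to compare $X(p,v)$ with $X(p,-v)$. Let $Z=\frac12W^3-U$. Since $V=UW^{-1}$,
\[
ZW^{-1}+W^{-1}Z=G_1\succeq0 .
\]
Testing this on the eigenvectors of $Z$ shows that $Z\succeq0$. Hence $V^\top U^{-1}V=W^{-1}UW^{-1}\preceq\frac12W$, and
\[
2|p^\top Vv|\le\tfrac1{\sqrt2}\big(|p|_U^2+|v|_W^2\big).
\]
Thus $X(p,v)\le\frac{\sqrt2+1}{\sqrt2-1}X(p,-v)$, which proves \eqref{eq:vec}.

\subsection{One Extension for All Weights}

Let $n\ge1$. Identify an extension with a $T\times n$ matrix $E$ whose first $n$ rows form the identity. Let $\Phi_o(E)$ and $\Gamma_o$ be the $n\times n$ matrices of the sums on the left and on the right of \eqref{eq:ext}. Define
\[
f(E,Q)=\sum_{o=0}^2\operatorname{tr}\big[Q_o(\Phi_o(E)-\kappa^2\Gamma_o)\big]
\]
for $Q_o\succeq0$ with $\sum_o\operatorname{tr}Q_o=1$.

Regard the rows of $E$ as a vector sequence whose first $n$ terms are the unit vectors. Applying \eqref{eq:vec} with weights $Q_o+\eta\,\mathrm{Id}$, and letting $\eta\downarrow0$, gives $\inf_Ef(E,Q)\le0$ for every $Q$.

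The function $f$ is continuous, convex in $E$ and linear in $Q$, and $Q$ ranges over a compact convex set. The minimax theorem \cite{sion} gives $\inf_E\max_Qf(E,Q)\le0$. The inner maximum is the largest eigenvalue among the three matrices $\Phi_o(E)-\kappa^2\Gamma_o$. It is coercive in $E$ because of the term $o=0$, so the infimum is attained. A minimizer satisfies \eqref{eq:ext}. \qed

\section{The Proof of Theorem \ref{th:moment}}\label{app:moment}

\subsection{Proof: (a) Guarantee}

Let $\delta^s=m^s-m^{s-1}$. The $s$-th term of \eqref{eq:mirror} is $\mc F_s$-measurable and vanishes before period $s$, so $Y$ is adapted.

Since $\mathbf Ay^*$ is adapted, $\mathbf A\delta^s_u=0$ for $u\le s-1$. The map $E_{s-1}$ reads only these periods and acts on time alone, so $\mathbf AE_{s-1}\delta^s=0$. Hence $\mathbf AY=\mathbf Am^T=\mathbf Ay^*$, and \eqref{eq:net} holds.

For a scalar sequence $w$, the sequence $D^o(\mathrm{Id}-E_n)w$ vanishes through period $n$. In Euclidean norms over the indicated periods, \eqref{eq:ext} and the Cauchy--Schwarz inequality give
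\begin{align*}
\|D^o(\mathrm{Id}-E_n)w\|&\le\|D^ow\|_{>n}+\kappa\|D^ow\|_{\le n}\\
&\le\sqrt{1+\kappa^2}\,\|D^ow\| .
\end{align*}
In both cases $1+\kappa^2=\gamma^2$. The $\delta^s$ are martingale differences and the maps $E_n$ are not random. So for each component, orthogonality gives
\begin{align*}
\E\|D^oY\|^2&=\sum_s\E\|D^o(\mathrm{Id}-E_{s-1})\delta^s\|^2\\
&\le\gamma^2\sum_s\E\|D^o\delta^s\|^2\le\gamma^2\,\E\|D^oy^*\|^2 .
\end{align*}

\subsection{Proof: (b) Sharpness}

Let $k\in\{1,2\}$, and give scalar sequences the cost
\[
\ell_\tau=(D^ky)_\tau^2+\varepsilon^{2k}y_\tau^2 .
\]
Let $\eta$ be a sequence with cost $P>0$ in periods $1,\dots,n$, continued through period $T$ at the least possible further cost $F$. We first show that $1+F/P$ can approach $2$ for $k=1$, and $4+2\sqrt2$ for $k=2$.

For fixed $\varepsilon$ and a fixed past, $F$ increases to its infinite-horizon value as $T\to\infty$. Indeed, the minimizers are bounded, so a subsequence converges pointwise and Fatou's lemma applies. Also, a square-summable infinite past can be truncated with an arbitrarily small change in cost. We may therefore compute with an infinite past and future.

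For $k=1$, fix $\eta_n=1$. Bellman's equation is $F=(F+\varepsilon^2)/(1+F+\varepsilon^2)$, so $F\sim\varepsilon$ as $\varepsilon\to0$. Reversing the optimal future gives a past with $P=F+\varepsilon^2$. Thus $F/P\to1$.

For $k=2$, use Appendix \ref{app:ext} with $(Q_0,Q_1,Q_2)=(\varepsilon^4,0,1)$. Then $G_2\to1$, $V\sim\varepsilon^2$, $W\sim\sqrt2\,\varepsilon$ and $U\sim\sqrt2\,\varepsilon^3$. A continuation of finite cost tends to zero. So by \eqref{eq:step}, the least future cost from $(p_n,v_n)=(1,\pm\varepsilon)$ is
\[
X(1,\pm\varepsilon)+O(\varepsilon^4)\sim(2\sqrt2\pm2)\varepsilon^3 .
\]
Reversing the optimal future from $(1,-\varepsilon)$ gives a past that ends in $(1,\varepsilon)$, with $P\sim(2\sqrt2-2)\varepsilon^3$. Thus $F/P\to3+2\sqrt2$.

We now build the market. Area 1 has a generator with a ramp limit. Area 2 has a generator with a power limit if $k=1$, and a storage unit with an energy limit if $k=2$. The tie-line has no limit. Let $y^1,y^2$ be the two outputs if $k=1$, and their cumulative sums if $k=2$. Put
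\[
\Psi=\E\sum_\tau\big[(D^ky^1)_\tau^2+\varepsilon^{2k}(y^2_\tau)^2\big]=T(\sigma_1^2+\varepsilon^{2k}\sigma_2^2).
\]
Let $f^1,f^2$ vanish through period $n$, with $D^kf^1=D^k\eta$ and $f^2=-\eta$ afterwards. A uniform sign $\zeta$ is revealed in period $n+1$, and net-demand requires $y^1+y^2=\zeta(f^1+f^2)$.

The plan $(y^1,y^2)=\zeta(f^1-\alpha\eta,\,f^2+\alpha\eta)$ has $\Psi=\alpha^2P+(1-\alpha)^2F$. For $\alpha=F/(P+F)$ this equals $PF/(P+F)$.

Consider a causal schedule with finite $\Psi$. The sequence $\E[\zeta(y^1,y^2)]$ vanishes through period $n$, and its components sum to $f^1+f^2$. It therefore equals $(f^1+e,\,f^2-e)$ for some $e$ that vanishes through period $n$. By Jensen's inequality, $\Psi$ is at least the cost of $\eta+e$ after period $n$, which is at least $F$.

So every causal schedule has $\sigma_j(x)\ge\sqrt{1+F/P}\,\sigma_j(x^*)$ for at least one $j\in\{1,2\}$. \qed

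\end{document}
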